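# The Size of Factored Policies for Random CNF Goals

Claude

*Autonomous unpublished manuscript*

## Abstract

Some factored Markov Decision Processes (MDPs) have no optimal policy of polynomial size, unless the polynomial hierarchy collapses. We determine when this happens to a typical MDP in a family whose goal is a random $k$-CNF formula. The formula has $n$ variables and $\alpha n$ clauses, with $k\ge3$ and $\alpha$ below the satisfiability threshold. Assuming NP ⊄ P/poly, there are two sharp thresholds. Optimal policies have polynomial size below $\alpha=1/(k(k-1))$, and not above. Policies that lose at most a constant $\varepsilon\in(0,1)$ in every state have polynomial size below $\alpha=2/(k(k-1))$, and not above. The second density is also the threshold for compiling the formula into any data structure for clausal entailment.

The main step is unconditional. Above the second density, with high probability, *every* 3-CNF with $o(n/\log n)$ clauses is obtained from the random formula by fixing some variables and projecting out others. The order $n/\log n$ is best possible.

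## Introduction

A factored MDP describes a planning domain with exponentially many states by means of small circuits. One would like to solve it off-line and store the policy in a circuit of similar size. Liberatore (2002) proved that this is not always possible, unless the polynomial hierarchy collapses, and suggested small suboptimal policies as one way out. In the worst case these can be unavailable too (Allender et al. 2002).

These results concern domains designed so that every instance of a hard problem appears among their states. The same is true of the classical negative results on compiling propositional knowledge bases (Selman & Kautz 1996; Cadoli et al. 2002). They do not say whether compilation fails on a domain that nobody designed, or how many constraints it takes to make it fail.

We answer these questions for goals given by random $k$-CNF formulas. As in Liberatore's MDP, the agent chooses between a safe reward and a bet that a random assignment satisfies a formula. Here the formula belongs to the domain, and the agent may set some variables before betting. For $k=3$, the following holds with high probability, where $\alpha_s\approx4.27$ is the satisfiability threshold.

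| Clauses per variable | Optimal policies | Policies $\varepsilon$-optimal in every state |
|---|---|---|
| $\alpha<1/6$ | polynomial | polynomial |
| $1/6<\alpha<1/3$ | not polynomial | polynomial |
| $1/3<\alpha<\alpha_s$ | not polynomial | not polynomial |

The negative entries mean that no polynomial bound holds, for all large $n$, even with constant probability. They assume NP ⊄ P/poly, which is also necessary for the last entry. Under the non-uniform exponential time hypothesis, the last row excludes size $2^{o(n/\log^2n)}$.

The first threshold is the density at which the formula acquires a giant connected component. The second is the density at which chains of implications percolate. Beyond it, a single random formula contains all formulas of nearly its own size. The property that the worst-case proofs obtain by design is therefore typical, all the way up to the satisfiability threshold.

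The construction also gives unconditional results for restricted representations. OBDDs and DNNFs for the formula stop being polynomial at the first threshold. Prime implicates and monotone circuits for inconsistency stop being polynomial at the second.

## Preliminaries

An MDP is *factored* if its states are bit strings and its transition probabilities and rewards are computed by circuits. A policy is a circuit that maps the history to the next action. It is *stationary* if it reads only the current state. The policies we construct are stationary, and our lower bounds allow history.

Fix $k\ge3$ and $\alpha>0$. The random formula $F$ has $n$ variables and $m=\lfloor\alpha n\rfloor$ clauses. Each clause has $k$ *slots*, and all slots hold independent uniform literals. We write *whp* for "with probability tending to 1". The event that no clause repeats a variable has probability bounded away from zero, so the results also hold in the model without repetitions. Put
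$$\alpha_1=\frac1{k(k-1)},\qquad \alpha_2=\frac2{k(k-1)}.$$
Let $\alpha_s$ be the supremum of the densities at which $F$ is satisfiable whp. It is well known that $\alpha_s>1>\alpha_2$. Implicit constants may depend on $k$, $\alpha$ and $\varepsilon$.

The MDP $\mathcal M_F$ is defined as follows.

**States.** Apart from the initial and final states, a state is a *position*. A position marks each variable as true, false, *controlled* or *random*. It also holds an offer $\theta\in[0,1)$, which is a multiple of $2^{-n-1}$.

**Initial state.** Every action leads from it to a uniformly chosen position.

**Actions and rewards.** In a position, the agent can:

- set a controlled variable to true or false;
- execute $U$, which ends the run with reward $\theta$;
- execute $S$, which assigns all remaining variables by fair coins and ends the run, with reward 1 if $F$ is satisfied and 0 otherwise.

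An inapplicable action ends the run with reward 0.

This MDP has a factored description of polynomial size, and every run ends within $n+2$ steps. For a position $s$, let $g(s)$ be the maximum, over assignments to the controlled variables, of the probability that $F$ is satisfied. The optimal expected reward from $s$ is $\max(\theta,g(s))$.

A policy is *$\varepsilon$-optimal* if it comes within $\varepsilon$ of this value whichever position is drawn. Since all positions have positive probability, the optimal policies are exactly the 0-optimal ones.

## Compilability and Simulation

A data structure of polynomial size, queried by a fixed polynomial-time algorithm, can be turned into a circuit of polynomial size. Lower bounds on circuits therefore apply to all such forms of compilation, however long the preprocessing takes.

If NP ⊆ P/poly, the polynomial hierarchy collapses (Karp & Lipton 1980). The *non-uniform exponential time hypothesis* states that satisfiability of 3-CNFs with $t$ clauses has no circuits of size $2^{o(t)}$.

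A *consistency circuit* for $F$ takes a partial assignment and decides whether it extends to a model of $F$. This is equivalent to deciding which clauses $F$ entails.

**Definition 1.** $F$ *reduces to* $G$ if some assignment to the variables outside $G$ turns $F$ into $G$, after satisfied clauses and false literals are removed.

**Definition 2.** Let $\Psi$ be a formula and $\rho$ a partial assignment for $F$. For each variable $x$ of $\Psi$ let $z_x$ be a literal, where these literals are on distinct variables of $F$ left free by $\rho$. For an assignment $\xi$ to the variables of $\Psi$, let $N(\xi)$ count the models of $F$ that extend $\rho$ and give each $z_x$ the value $\xi(x)$.

- $F$ *simulates* $\Psi$ if $\rho$ and $z$ can be chosen so that $N(\xi)>0$ exactly when $\xi$ satisfies $\Psi$.
- $F$ *simulates $\Psi$ modulo 2* if they can be chosen so that $N(\xi)$ is odd exactly when $\xi$ satisfies $\Psi$.

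## Sparse Goals Can Be Compiled

Between $\alpha_1$ and $\alpha_2$ the formula does not split into small components. Nevertheless, every inconsistency has a small cause.

Draw an arc from literal $a$ to literal $b$ if some clause holds $\neg a$ and $b$ in different slots. For a clause $C$, let $\Lambda(C)$ consist of its literals and all literals reachable from them. The *cone* of $C$ consists of $C$ and all clauses containing the negation of a member of $\Lambda(C)$. The next lemma is a form of the relevance principle of Plaisted and Yahya (2003).

**Lemma 1.** *Let $G$ be obtained from $F$ by deleting clauses and occurrences of literals. If $G$ is unsatisfiable, then so is the part of $G$ that comes from some cone of $F$.*

*Proof.* Let $G'$ be a minimal unsatisfiable subformula of $G$, let $C\in G'$, and let $\tau$ satisfy $G'\setminus\{C\}$. Suppose that $\sigma$ satisfies the clauses of $G'$ in the cone of $C$. Change $\tau$ by making true every literal of $\Lambda(C)$ that is true in $\sigma$.

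Now $C$ is satisfied. Suppose another clause of $G'$ loses a true literal $\neg a$. Then $a\in\Lambda(C)$ and $a$ is true in $\sigma$. The clause lies in the cone, so $\sigma$ satisfies it by a literal $b$ in another slot. Since $b\in\Lambda(C)$, the new assignment makes $b$ true. Thus $G'$ is satisfiable, a contradiction. □

**Lemma 2.** *If $\alpha<\alpha_2$, then whp every cone has $O(\log n)$ clauses.*

*Proof.* Fix $C$, reveal it, and add its literals to a set $\Lambda$. In each step, take an unprocessed $a\in\Lambda$. Reveal one at a time the new clauses containing $\neg a$, and add to $\Lambda$ the literals in their other $k-1$ slots.

A clause *collides* if one of its added slots holds a variable seen before. In that case we also add both literals of every variable seen so far. This at most doubles $\Lambda$.

The final set is closed under arcs. Indeed, a clause revealed up to the last collision has all its literals in $\Lambda$. For a later clause, the negations of its added literals never enter $\Lambda$, so it supplies no further arcs out of $\Lambda$. Hence the whole cone is revealed.

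In each of the first $\log^2n$ steps, the number of new clauses is conditionally dominated by $\mathrm{Bin}(km,1/(2n-\log^2n))$. The expected number of added slots is thus at most $\alpha/\alpha_2+o(1)<1$. By Chernoff's bound there are constants $\eta,c>0$ such that, with probability $1-O(n^{-2})$, the first $i$ steps add at most $(1-\eta)i+c\log n$ slots, for every $i\le\log^2n$.

Since $i\le|\Lambda|$, we get $|\Lambda|=O(\log n)$ up to the first collision. That collision adds $O(\log n)$ literals. The same argument then bounds $|\Lambda|$, and the number of revealed clauses, by $O(\log n)$ up to the second collision.

Each of these clauses collides with conditional probability $O(\log n/n)$. A second collision therefore has probability $O(\log^4n/n^2)$. A union bound over $C$ completes the proof. □

**Theorem 1.** *Fix $\varepsilon\in(0,1)$.*

*(a) If $\alpha<\alpha_1$, then whp $\mathcal M_F$ has an optimal policy of polynomial size.*

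*(b) If $\alpha<\alpha_2$, then whp $F$ has a consistency circuit, and $\mathcal M_F$ has an $\varepsilon$-optimal policy, both of polynomial size.*

*(c) If NP ⊆ P/poly, the conclusion of (b) holds for every $\alpha$.*

*Proof.* (a) Whp all connected components have $O(\log n)$ variables (Schmidt-Pruzan & Shamir 1985). The value $g(s)$ is a product over components, and each factor is found by enumeration. If $g(s)\le\theta$, execute $U$. Otherwise set a controlled variable so as to preserve $g$, or execute $S$ if none is left.

(b) By Lemmas 1 and 2, enumeration inside the cones decides satisfiability of every $G$ as in Lemma 1 in polynomial time. This gives the consistency circuit. We also assume, as holds whp, that every variable has $O(\log n)$ occurrences.

Given a position, simplify $F$ by the assigned variables and remove tautologies. For an assignment $y$ to the controlled variables, let $R(y)$ be the set of clauses that $y$ does not satisfy.

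Suppose the random variables satisfy $R(y)$ with probability at least $\varepsilon$. Then each of its clauses has a random variable, and each fails with probability at least $2^{-k}$. A maximal subfamily with disjoint sets of random variables therefore has at most $2^k\ln(1/\varepsilon)$ members. Hence some set of at most $k2^k\ln(1/\varepsilon)$ variables meets every clause of $R(y)$.

There are polynomially many sets of clauses $R$ met by so few variables, and each involves $O(\log n)$ variables. For each such $R$, test whether the controlled variables alone can satisfy all clauses outside $R$. If they can, compute by enumeration the probability that the random variables alone satisfy $R$. The largest probability found (zero if there is none) is at most $g(s)$. It equals $g(s)$ whenever $g(s)\ge\varepsilon$.

The policy acts as in (a) when $g(s)\ge\varepsilon$, and is then optimal. Otherwise it executes $U$ and loses at most $\varepsilon$.

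(c) The bound on $\alpha$ was used only for the satisfiability tests. □

## Random Formulas Simulate All Smaller Ones

We find in $F$ a network of clauses, satisfy all other clauses without using its variables, and then wire an arbitrary formula into the network.

The second step must work arbitrarily close to $\alpha_s$, and rests on the following lemma. Its method is to sum over the number of clauses, and to compare clauses of different lengths through the fraction of forced literals. This method is due to Abbe and Montanari (2014), Carenini (2026) and OpenAI (2026). We adapt it to formulas that already contain short clauses.

**Lemma 3.** *Let $\alpha<\alpha_s$ and $M=o(n)$. A conjunction of at most $\alpha n$ random $k$-clauses and at most $M$ random $(k-1)$-clauses over $n$ variables is satisfiable whp.*

*Proof.* Call the two kinds of clauses long and short. Fix $\alpha'\in(\alpha,\alpha_s)$ and $L=\lfloor\alpha'n\rfloor$. Let $G_{j,i}$ consist of the first $j$ of $M$ short clauses and the first $i$ of $L$ long clauses. Put
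$$f(j)=\sum_{i=0}^{L}\Pr[G_{j,i}\text{ is satisfiable}].$$
Then $f(0)=L-o(n)$. We show that $f(j)-f(j+1)=O(1)$, uniformly for $j<M$. It follows that $f(M)=L-o(n)$. The terms of $f(M)$ are nonincreasing in $i$, and $\Omega(n)$ of them have $i\ge\alpha n$. So the term $i=\lfloor\alpha n\rfloor$ is $1-o(1)$, as required.

Let $a,b$ be the first two literals of short clause $j+1$. Let $K_a,K_b$ be the variable sets of their connected components in the first $j$ short clauses, and let $K=K_a\cup K_b$. As $j=o(n)$, the usual comparison with a branching process gives $\Pr[|K|>x]=O(4^{-x})$.

Except with probability $O(\mathbb E|K|^2/n)=O(1/n)$, the two components are distinct trees and no long clause has two slots on $K$. The exceptional case contributes $O(1)$ to $f(j)-f(j+1)$, and we exclude it.

Condition on the short clauses, and on the locations and contents of the slots of long clauses that lie on $K$. Let $d$ be the number of these slots. The other slots of long clauses are independent and uniform over the literals outside $K$. For the rest of the proof, random clauses are over those literals.

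Fix an assignment $\tau$ to $K$ that satisfies the two components, and let $B_i$ be $G_{j,i}$ simplified by $\tau$. Take those of the $L$ long clauses that have a literal on $K_a$ true in $\tau$, and delete that literal. Call the result $P_a$, and define $P_b$ likewise. The sequence $(B_i)$ and the formulas $P_a,P_b$ are mutually independent, since they use disjoint slots.

Suppose $G_{j,i}$ has a model extending $\tau$, while $G_{j+1,i}$ has no model. Then $B_i$ is satisfiable but $B_i\wedge P_a$ is not. Indeed, a model of $B_i\wedge P_a$ would satisfy the long clauses of $G_{j,i}$ that meet $K_a$ without using $K_a$. We could then reassign $K_a$ so as to make $a$ true and satisfy its short clauses, because they form a tree and have at least two literals each. Likewise $B_i\wedge P_b$ is unsatisfiable.

Let $p_r(B)$ be the probability that $B$ together with $r$ random short clauses is unsatisfiable. By independence and Cauchy–Schwarz, the event just considered has probability at most
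$$\mathbb E\,(p_d(B_i)-p_0(B_i))^2\le d\sum_{r<d}\mathbb E\,(p_{r+1}(B_i)-p_r(B_i))^2.\tag{1}$$

For fixed $B$, add $r$ random short clauses. Let $\beta$ be the fraction of literals that are false in all models of the result, with $\beta=0$ if there is no model. A further random clause of length $\ell$ destroys satisfiability with probability $\beta^\ell$. Hence, for a random long clause $C$,
$$(p_{r+1}(B)-p_r(B))^2=(\mathbb E\beta^{k-1})^2\le\mathbb E\beta^k=\mathbb E\,p_r(B\wedge C)-p_r(B).$$

For all but $d+1$ values of $i$, the formula $B_{i+1}$ is $B_i$ with a fresh long clause added. Also $p_r(B_i)\in[0,1]$ is nondecreasing in $i$. By telescoping, the sum of (1) over $i$ is at most $d^2(d+2)$.

There are at most $2^{|K|}$ choices of $\tau$. Given $K$, the number $d$ is binomial with mean $O(|K|)$. Thus $f(j)-f(j+1)=O(1+\mathbb E[2^{|K|}|K|^3])=O(1)$. □

We now describe the network. A *chain between* literals $a$ and $b$ is a sequence of clauses
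$$(\neg a\vee e_1),\ (e_1'\vee e_2),\ \dots,\ (e_r'\vee\neg b),$$
where $e_i,e_i'$ are literals on the $i$-th of $r\ge0$ distinct inner variables. It is *alternating* if $e_i'=\neg e_i$ for all $i$. An alternating chain can be satisfied exactly when $a$ and $b$ are not both true.

The *matrix* of a chain counts its satisfying inner assignments, for each pair of truth values of $a$ and $b$. It is a product of $2\times2$ zero-one matrices with exactly one zero each. Modulo 2 it therefore belongs to $GL_2(\mathbb F_2)$, a group of order 6.

**Ports.** A port at a literal $a$ is a tree of $k$-clauses. Its first clause has $\neg a$, and introduces $k-1$ literals on new variables. Each further clause has one literal on a variable already introduced in the port, and introduces $k-1$ literals on new variables. The port is *alternating* if that one literal is always the negation of the literal introduced earlier. Some introduced literals are designated as *tips*. The path to a tip $e$ becomes a chain between $a$ and $\neg e$ when the other literals of its clauses are set to false.

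**Blocks.** A block has a root clause $y_1\vee\dots\vee y_k$ on distinct variables, and twelve ports. There are two ports at each of $y_i$ and $\neg y_i$, for $i=1,2,3$.

**Links.** A link is a clause made of the negations of two tips from different blocks, and $k-2$ literals on new variables. It *joins* the two ports.

**Definition 3.** A *$u$-network* is a formula consisting of at least $200u$ variable-disjoint blocks and of links, such that:

1. the chains to all tips have the same matrix $A$ modulo 2;
2. any two sets of $u$ ports that have no block in common are joined by a link.

It is *alternating* if all its ports are.

**Lemma 4.** *Let $\omega=\omega(n)\to\infty$ be an integer with $\omega\le\log n$. If $\alpha_1<\alpha<\alpha_s$, then whp $F$ reduces to a $u$-network with $u=\Theta(n/\omega^5)$. If $\alpha_2<\alpha<\alpha_s$, the network can be taken alternating.*

*Proof.* Choose $\alpha_0<\alpha$ above $\alpha_1$, or above $\alpha_2$ in the alternating case. Call the first $\lfloor\alpha_0n\rfloor$ clauses *primary*. Put $q=\omega^3$ and $T=\lfloor n/\omega^5\rfloor$.

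*Exposure.* We reveal $F$ gradually and maintain a set $W$ of variables, initially empty. To *open* a clause, treat its hidden slots in turn. Reveal the literal, add its variable to $W$, and at once reveal all other slots of $F$ on that variable. The clause *owns* the variable, and those other slots are *hit*. At all times, the hidden slots are independent and uniform over the literals outside $W$.

We first run $T$ trials, described below. Each adds at most $\kappa q$ variables to $W$, for a constant $\kappa$. Then, as long as some unopened clause has at least two hit slots, we open it. We stop early if $|W|$ reaches $w=\lceil2\kappa n/\omega^2\rceil$.

Each new variable hits the hidden slots independently, with probability at most $1/(n-w)$ each. So any $i$ given slots are all hit with probability at most $(w/(n-w))^i$. By Markov's inequality, whp the numbers of clauses with at least one, two and three hit slots are at most
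$$n/\omega,\qquad n/\omega^3,\qquad n/\omega^{5.5},\tag{2}$$
respectively. The phase after the trials then adds at most $kn/\omega^3$ variables, and there is no early stop. At the end, every unopened clause has at most one slot on $W$.

*Blocks.* A clause is *untouched* if all its slots are hidden. A trial starts by opening an untouched primary clause as a root. The *children* of a new variable are the previously untouched primary clauses that contain it.

For each of the six literals $a=y_i,\neg y_i$ with $i\le3$, the trial takes two children containing $\neg a$, and fails if it cannot. From each it grows a port, generation by generation, by opening children. In the alternating case it opens only children of the opposite sign. It gives up rather than exceed $\kappa q$ variables.

Suppose a trial starts with $m'$ untouched primary clauses and $n'$ variables outside $W$. As long as (2) holds, $m'/n'=\alpha_0+o(1)$. The trial involves only polylogarithmically many variables. So, with probability $1-o(1)$, the root is not hit and no child is hit twice during the trial. Up to total variation distance $o(1)$, the numbers of children of each sign are independent Poisson variables of mean $km'/(2n')$.

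The introduced literals of each port thus follow a branching process of mean
$$\lambda=\frac{k(k-1)m'}{n'},$$
or half of this in the alternating case. In both cases $\lambda$ is bounded, and bounded away from 1 from above.

Grow the port to the first generation $h$ with $\lambda^h\ge12q$. This generation has second moment $O(\lambda^{2h})$. By the Paley–Zygmund inequality, it has at least $6q$ members with probability at least a constant $c>0$. The expected total size is $O(q)$, so with probability at least $c/2$ the port also has size $O(q)$. This determines $\kappa$.

Among $6q$ members, some $q$ have chains with the same matrix modulo 2, and we take them as tips. The twelve ports are independent and identically distributed. With probability at least $(c/12)^{12}$, they all succeed with the same matrix.

Each trial therefore yields a block with conditional probability bounded below. Whp we obtain $N=\Theta(T)$ blocks with a common matrix $A$. Put $u=\lfloor N/400\rfloor$.

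*Links.* The $\Theta(n)$ non-primary clauses are independent of the blocks. Call one of them a *candidate* if its first two literals negate tips of different blocks among these $N$.

Fix two sets of $u$ ports with no block in common. Each non-primary clause is a candidate between them with probability at least $(uq/2n)^2$. The probability that there is none is $\exp(-\Omega(u^2q^2/n))=\exp(-\Omega(\omega N))$. There are at most $2^{24N}$ pairs of sets, so whp every pair has a candidate. All candidates have two hit slots and are opened.

*The other opened clauses.* Whp every set of $j\le\eta n$ clauses has at least $3j/2$ variables, for a small constant $\eta>0$. Otherwise at least $3j/2$ of its slots repeat a variable of an earlier slot. The probability that this happens for some set of size $j$ is at most
$$\binom mj2^{kj}(kj/n)^{3j/2}\le\bigl(O(\sqrt{j/n})\bigr)^j,$$
and these bounds sum to $o(1)$. Only $o(n)$ clauses are opened, so the property applies to every set of them.

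Call a clause *bad* if it has at least three hit slots. Every other opened clause owns a variable. Match it to one that it owns.

We extend this matching to all opened clauses by augmenting paths. Suppose $r$ clauses are unmatched, and search along alternating paths from all of them. Until an unmatched variable is met, the set of clauses reached grows by a factor of at least $3/2$ per round. Hence there is an augmenting path of length $O(\log(n/r))$. By (2), the total length of all the paths is
$$O\Bigl(\sum_{r\le n/\omega^{5.5}}\log(n/r)\Bigr)=O(n\omega^{-5.5}\log\omega)=o(N).$$

Call a variable *spoiled* if it ends up matched to a clause other than its owner. There are $o(N)$ spoiled variables. Discard every block containing one. Also discard the two blocks of every candidate that is bad or owns a spoiled variable. This discards $o(N)$ blocks.

Let $G$ consist of the remaining blocks and the candidates between them. These candidates own their last $k-2$ variables, so they are links, and $G$ is a $u$-network. Every variable of $G$ is unspoiled and is owned by a clause of $G$. Each opened clause outside $G$ is therefore matched to a variable of $W$ outside $G$. Use that variable to satisfy it.

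*The unopened clauses.* Delete their hit slots. Given the exposure, what remains is a random formula on the $n-o(n)$ variables outside $W$. It has at most $m$ clauses of length $k$ and at most $n/\omega$ of length $k-1$. By Lemma 3, applied with a density slightly above $\alpha$, it is satisfiable whp.

Fix a model of it, and assign arbitrarily any variable outside $G$ that is still free. This reduces $F$ to $G$. □

To wire the network we use a lemma of Feldman, Friedman, and Pippenger (1988). We include its short proof.

**Lemma 5.** *Suppose every set $Y$ of at most $2r$ left vertices of a bipartite graph has at least $2|Y|$ neighbors. Then there is a family of "safe" matchings that contains the empty one and is closed under deleting edges. Moreover, a safe matching with fewer than $r$ edges extends by one edge to a safe matching covering any given unmatched left vertex.*

*Proof.* Let $b(Y)$ be the number of unmatched neighbors of $Y$ minus the number of unmatched members of $Y$. Call a matching safe if $b(Y)\ge0$ whenever $|Y|\le2r$. Deleting an edge never decreases $b$.

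Take a safe matching with fewer than $r$ edges. Call $Y$ tight if $|Y|\le2r$ and $b(Y)=0$. Since $b(Y)\ge|Y|-r$, tight sets have size at most $r$. Since $b$ is submodular, the union of two tight sets is tight.

Given an unmatched $x$, let $Z$ be the union of the tight sets not containing $x$. As $b(Z\cup\{x\})\ge0$, the vertex $x$ has an unmatched neighbor not adjacent to $Z$. Matching $x$ to it decreases $b$ by at most one, and on no tight set. □

**Lemma 6.** *Every $u$-network has an associated symmetric matrix $Q\in GL_2(\mathbb F_2)$ with the following property. Let $t\ge1$ satisfy $12t(\log_2u+7)\le u$. Take $t$ clauses of length three on $3t$ distinct variables, and a list of pairs of literals on these variables in which each literal appears at most twice.*

*Then, up to renaming literals, the network reduces to these clauses together with one chain between the literals of each pair. The chains have disjoint inner variables and matrix $Q$ modulo 2. They are alternating if the network is.*

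*Proof.* A link and the paths to its two tips give a chain between the literals of the two ports. Modulo 2 its matrix is
$$Q=A\begin{pmatrix}0&1\\1&1\end{pmatrix}A^{\mathsf T}.$$

Divide the blocks into at least $100u$ *terminals* and at least $100u$ *relays*. In a relay, call one port at $\neg y_1$ the *input*, and the two ports at $y_1$ *outputs*. All ports of a terminal are outputs. An output is *adjacent* to a relay if a link joins it to the input of that relay.

For a set $X$ of outputs, let $\Gamma[X]$ consist of the adjacent relays and the blocks carrying $X$. Choose a largest $X$ with $|X|\le21u$ and $|\Gamma[X]|\le3|X|$. If $|X|\ge u$, then fewer than $u$ relays lie outside $\Gamma[X]$. This gives $|\Gamma[X]|>99u$, which is impossible. So $|X|<u$.

Set aside the fewer than $3u$ blocks of $\Gamma[X]$. By maximality, a nonempty set $Y$ of at most $20u$ remaining outputs has $|\Gamma[Y]\setminus\Gamma[X]|>3|Y|$. It is thus adjacent to at least $2|Y|$ remaining relays, and Lemma 5 applies with $r=10u$.

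Use $t$ remaining terminals for the clauses, and give each end of each pair its own port. Treat the at most $6t$ pairs in turn.

From each of the two ports of a pair, grow a tree of relays by extending a safe matching. The tree is a stem of at most five relays, followed by a complete binary tree with at least $u$ and fewer than $2u$ leaves. Choose the stem so that the number $h$ of relays on a path to a leaf is a multiple of 6. Then $h\le\log_2u+7$.

By Definition 3, a link joins an output of a leaf of one tree to an output of a leaf of the other. Keep this link and the two paths, and delete the other edges of the two trees from the matching. The two trees use at most $8u+10$ edges, and the kept paths use at most $12th\le u$ in total. So the limit $r$ is respected.

Each port now serves at most one kept link. In a kept link, and in each port clause on the way to its tips, set the $k-2$ literals off the chain to false. In every other link or port clause, set the new literals to true. Every variable is new in only one clause, so these settings do not conflict.

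In the roots of the chosen terminals, set $y_4,\dots,y_k$ to false. In all other roots set every literal to true, except for $y_1$ in the relays on kept paths. What remains is the $t$ clauses and one chain per pair.

A chain enters and leaves a relay with opposite signs, so it is alternating if the ports are. Let $J$ be the matrix that exchanges the two truth values. Modulo 2, the matrix of the chain is $(QJ)^hQ(JQ)^h$. This equals $Q$ because 6 divides $h$. □

**Theorem 2.** *Let $k\ge3$ and $t=t(n)=o(n/\log n)$.*

*(a) If $\alpha_2<\alpha<\alpha_s$, then whp $F$ simulates every 3-CNF with at most $t$ clauses.*

*(b) If $\alpha_1<\alpha<\alpha_s$, then whp $F$ simulates every such formula modulo 2.*

*Proof.* Choose $\omega\to\infty$ with $\omega^6\le\min(\log n,\ n/(t\log n))$. Whp Lemma 4 gives a network with $t\log n=o(u)$, so Lemma 6 applies.

Given $\Psi$, repeat literals so that every clause has three. Represent each occurrence by a separate variable. Then $\Psi$ is expressed by disjoint clauses, together with equalities between literals that tie consecutive occurrences of each variable. Each new variable takes part in at most two equalities. Let $z_x$ be the literal that represents $x$ at its first occurrence.

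For an equality $a=b$, request the pairs $(a,\neg b)$ and $(\neg a,b)$. Two alternating chains for these pairs can both be satisfied exactly when $a=b$. This proves (a).

For (b), the symmetric matrices in $GL_2(\mathbb F_2)$ are the truth tables of NAND, OR, inequality and equality. If $Q$ is one of the first three, the same two pairs give an odd number of inner assignments exactly when $a=b$. If $Q$ is the last, request $(a,b)$ and $(\neg a,\neg b)$ instead. □

The order $n/\log n$ cannot be improved. Up to equivalence and renaming of literals, a formula on $n$ variables simulates at most $4^n$ formulas: each variable is true, false, one of the $z_x$, or projected out. The monotone 2-CNFs with $t$ clauses already fall into $2^{\Omega(t\log t)}$ classes.

## Denser Goals Cannot Be Compiled

Theorem 2 allows the policy of a typical MDP to be used for solving worst-case problems.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$ and $\delta>0$. Say that a size bound "holds often" if it holds with probability at least $\delta$ for all large $n$.*

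*(a) Let $\alpha_1<\alpha<\alpha_s$. If a polynomial bound on the smallest optimal policy of $\mathcal M_F$ holds often, then ⊕P ⊆ P/poly, and hence NP ⊆ P/poly.*

*(b) Let $\alpha_2<\alpha<\alpha_s$. If a polynomial bound on the smallest $\varepsilon$-optimal policy of $\mathcal M_F$, or on the smallest consistency circuit for $F$, holds often, then NP ⊆ P/poly. If a bound $2^{o(n/\log^2n)}$ on either holds often, the non-uniform exponential time hypothesis is false.*

*Proof.* We start with (b). Given a partial assignment, form the position in which all other variables are controlled and $\theta=0$. Run an $\varepsilon$-optimal policy from it. If the assignment is consistent with $F$, the reward is 1 with probability at least $1-\varepsilon$. Otherwise it is always 0.

There are $3^n$ partial assignments, so $O(n)$ fixed sequences of coins suffice to recognize all the consistent ones. The policy therefore yields a consistency circuit that is larger by only a polynomial factor in $n$.

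Take a language in NP and an input length. Let $\Psi$ be the usual 3-CNF, with one variable per input and gate, stating that the verifier accepts. Let it have $t$ clauses, and put $n=t^2$. For large $t$, Theorem 2 shows that some $F$ both simulates $\Psi$ and has a small consistency circuit. Hard-wire $\rho$ into this circuit, and supply the instance bits through their literals $z_x$. The result is a polynomial circuit for the language.

For the last claim, let $\Psi$ encode a universal circuit. For each $t$ there is one of size $O(t\log t)$ that can be programmed, in polynomial time, to evaluate any 3-CNF with $t$ clauses (Valiant 1976). Let $n/(t\log^2t)$ tend to infinity so slowly that $n\le t^2$ and the assumed size bound is $2^{o(t)}$. Then $\Psi$ has $o(n/\log n)$ clauses, and the same argument gives circuits of size $2^{o(t)}$ for satisfiability.

For (a), mark all unassigned variables as random. Then $g(s)$ is a multiple of $2^{-n}$. When $\theta$ is an odd multiple of $2^{-n-1}$, an optimal policy executes $S$ exactly if $g(s)>\theta$. Binary search over $\theta$ therefore counts the models extending any partial assignment.

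Now use the verifier of a language in ⊕P, and Theorem 2(b). The gate variables are determined by the instance and the witness, so the count has the parity of the number of witnesses. This gives ⊕P ⊆ P/poly. NP ⊆ P/poly follows by the randomized reduction of Valiant and Vazirani (1986). □

**Corollary 1.** *Assume NP ⊄ P/poly. Let $k\ge3$, $\varepsilon\in(0,1)$, $\alpha<\alpha_s$ and $\alpha\notin\{\alpha_1,\alpha_2\}$. Optimal policies of polynomial size exist whp if and only if $\alpha<\alpha_1$. Polynomial $\varepsilon$-optimal policies, and likewise polynomial consistency circuits, exist whp if and only if $\alpha<\alpha_2$.*

For restricted representations no assumption is needed. Recall that DNNFs include OBDDs, and do not grow under conditioning or existential projection (Darwiche 2001). Let $I_F$ be the monotone function that takes a set of literals, as $2n$ bits, and tells whether it is inconsistent with $F$. We use two known lower bounds.

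- A monotone CNF without subsumed clauses, with bounded clause length and boundedly many occurrences per variable, requires DNNFs of size $2^{\Omega(\text{treewidth})}$ (Amarilli et al. 2020).
- There are monotone functions of $v$ bits, computable in polynomial time, that require monotone circuits of size $\exp(v^{\Omega(1)})$ (Tardos 1988).

**Theorem 4.** *Let $t=o(n/\log n)$. The following hold whp.*

*(a) If $\alpha<\alpha_1$, then $F$ has a polynomial OBDD. If $\alpha_1<\alpha<\alpha_s$, every DNNF for $F$ has size at least $2^t$.*

*(b) If $\alpha<\alpha_2$, then $F$ has polynomially many prime implicates, and $I_F$ has a polynomial monotone circuit. If $\alpha_2<\alpha<\alpha_s$, both quantities are at least $\exp(n^{\Omega(1)})$.*

*Proof.* (a) For the upper bound, concatenate OBDDs for the components, which have logarithmic size.

For the lower bound, take a cubic expander with $t'$ vertices, where $t'=o(n/\log n)$ and $t'/t\to\infty$. Apply Lemmas 4 and 6 with one clause per vertex and one of its literals per incident edge. For an edge with literals $y,y'$, request the pair $(\neg y,\neg y')$.

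Project out every inner variable that occurs with both signs. Each projection merges two consecutive clauses of a chain. Every variable now occurs twice with the same sign, so the formula is monotone after renaming. No clause is subsumed. Its graph has the expander as a minor, and hence treewidth $\Omega(t')$. The first bound above applies.

(b) The minimal sets of literals inconsistent with $F$ are the negations of its prime implicates and, possibly, complementary pairs. So the prime implicates give a monotone DNF for $I_F$, with at most $n$ further terms. By Lemma 1, the variables of a prime implicate lie in one cone. Lemma 2 then gives the upper bounds.

For the lower bounds, let $f$ be Tardos's function on $v=\lfloor n^c\rfloor$ bits. For a small constant $c>0$, Theorem 2 shows that $F$ simulates a 3-CNF encoding $f(x)=0$. In $I_F$, fix the inputs for the literals of $\rho$ to 1, let the input for $z_{x_i}$ be $x_i$, and fix all other inputs to 0. The result is 1 exactly when no $x'\ge x$ has $f(x')=0$. By monotonicity it equals $f(x)$. □

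## Conclusions

For random CNF goals below the satisfiability threshold, and assuming NP ⊄ P/poly, accepting a small loss of reward doubles the density up to which policies can be compiled. Beyond that density no constant guarantee can be compiled, because the goal contains every formula with $o(n/\log n)$ clauses.

We now compare these results with earlier ones. The bounds on policy size of Liberatore (2002; 2004) and Allender et al. (2002) concern constructed MDPs. Zhu, Huang, and Russell (2023) ask whether gaps between the complexity of a model and that of its value function also occur in randomly sampled MDPs. Corollary 1 settles the corresponding question about policies, for our family and for general circuits.

Phase transitions in compiling random $k$-CNFs have been studied experimentally for specific target languages (Gao, Yin, & Xu 2011; Gupta, Roy, & Meel 2020). The closest theorem is due to de Colnet, Laarman, and Lee (2026). They show that OBDDs for random 2-CNFs are polynomial below density $1/2$ and exponential between $1/2$ and 1. Theorem 4(a) establishes the corresponding threshold for every $k\ge3$ and all DNNFs. The threshold $\alpha_2$ is not visible for $k=2$, where it coincides with the satisfiability threshold. We know of no earlier compilation threshold for clausal entailment that holds for all data structures.

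The borrowed tools have been credited where they are used. In addition, the technique in Lemma 6 of growing two trees, joining them and removing the unused branches follows Draganić, Krivelevich, and Nenadov (2022).

The formula in our results is random, but the policy must do well in every position. We claim no lower bound for doing well in most positions. The behavior exactly at $\alpha_1$ and $\alpha_2$ is also left open.
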